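# Multidirectional Search with Re-evaluation for Randomly Perturbed Optimization Problems

Claude

*Autonomous unpublished manuscript*

Convergence theorems for direct search usually require the noise to be small compared with the step. We show that multidirectional search, if it re-evaluates its best vertex once per iteration, needs no such condition on random noise. The errors within an iteration are assumed independent and identically distributed, with a nonincreasing level $\varepsilon_k$ and a law from a compact family of continuous laws with a bounded moment. For the usual expansion and contraction factors and dimension $N\ge3$, almost surely, if the simplex diameters tend to zero then every limit point is critical. This extends a theorem of Bortz and Kelley, and it is false for $N\le2$. If, in addition, the objective is strongly convex with Lipschitz gradient, the errors have exponential tails, and the levels are fixed in advance, then the iterates converge almost surely if and only if $\varepsilon_k\log k\to0$.

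## 1. Introduction

Objective functions that come from simulations or experiments are observed with random errors. A direct search method can mistake those errors for the absence of descent. It then reduces its step, which makes the next comparison less reliable still, and it may collapse far from any critical point. The standard remedy is to make the evaluations more accurate whenever the step is reduced. In this paper we show that multidirectional search, [7], [18], can do without that remedy.

We assume that an evaluation at $y\in R^N$ during iteration $k$ returns

$$F(y)=f_s(y)+\phi(y)+\varepsilon_k\xi. \tag{1}$$

Throughout, $f_s$ is continuously differentiable, $\phi$ is a fixed perturbation, $\varepsilon_k$ is the noise level, and $\xi$ is drawn anew for each evaluation.

**Definition 1** *The **base** $x_k$ of the simplex $S^k$ is a distinguished vertex. The **directions** $v_1,\dots,v_N$ are the vectors from $x_k$ to the other vertices, and $\sigma_k$ is the diameter of $S^k$.*

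The algorithm starts from a nonsingular simplex $S^0$ with any base. It has an expansion factor $\delta_e>1$ and a contraction factor $\delta_c\in(0,1)$. The **usual factors** are $\delta_e=2$ and $\delta_c=1/2$.

**Algorithm 1** `rmds`$(S^0,\delta_e,\delta_c)$

For $k=0,1,\dots$

1. **Re-evaluate:** Observe $F(x_k)$.
2. **Reflect:** Observe $F$ at $r_j=x_k-v_j$, $1\le j\le N$. If $\min_jF(r_j)<F(x_k)$ go to step 3, and otherwise to step 4.
3. **Expand:** Observe $F$ at $e_j=x_k-\delta_ev_j$. If $\min_jF(e_j)<\min_jF(r_j)$, then $S^{k+1}$ has vertices $x_k,e_1,\dots,e_N$ (an *expansion*). Otherwise it has vertices $x_k,r_1,\dots,r_N$ (a *reflection*). Go to step 5.
4. **Contract:** Observe $F$ at $c_j=x_k+\delta_cv_j$. Then $S^{k+1}$ has vertices $x_k,c_1,\dots,c_N$ (a *contraction*).
5. **Sort:** Let $x_{k+1}$ be the vertex of $S^{k+1}$ with the least value observed in this iteration. Ties go to $x_k$, and then to the least index.

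Step 1 is the only change from the classical method. It raises the cost of an iteration from $2N$ to $2N+1$ evaluations, and it has no effect when $\varepsilon_k\equiv0$. Our starting point is the following result of Bortz and Kelley, [5, Theorem 4]. In it $\|\phi\|_{B^k}$ is the supremum of $|\phi|$ on the closed ball of radius $2\max_j\|v_j\|$ about $x_k$.

**Theorem 1** *Let $\varepsilon_k\equiv0$, let $\nabla f_s$ be Lipschitz continuous, and let the initial sublevel set of $f_s+\phi$ be bounded. If $\sigma_k\to0$ and $\|\phi\|_{B^k}/\sigma_k\to0$, then all limit points of the iteration are critical for $f_s$.*

Random errors are admitted in [5] as a part of $\phi$, so they too must be $o(\sigma_k)$. Later work has kept this link between noise and step. Anderson and Ferris, [1], analyze a close relative of multidirectional search and need the standard deviation to vanish faster than the step. The methods in [2] and [10] demand sufficient decrease and estimates that are accurate to order $\sigma_k^2$ with a fixed probability. In [17] the exponent is lowered to any number greater than one, and the recent papers [8] and [16] again tie accuracy to the step. A fixed bound on the noise gives approximate stationarity, [9]. See [11] for a survey. The link can be avoided by methods of a different kind, which prescribe the steps, [15], or resort to global random search, [6]. We make no comparison of efficiency with those.

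We remove the link under the following assumption, which is in force from now on. Iteration $k$ uses $2N+1$ variables: $\xi_0$ at the base, $\xi_1,\dots,\xi_N$ in step 2, and $\xi'_1,\dots,\xi'_N$ in step 3 or 4. We write $\mathcal F_k$ for the history before they are drawn.

**Assumption 1** *The level $\varepsilon_k$ and a law $P_k$ are determined by $\mathcal F_k$. Given $\mathcal F_k$, the $2N+1$ variables are independent with law $P_k$. The laws belong to a fixed weakly compact set $\mathcal P$ of laws without atoms, and $\sup_{\mathcal P}E|\xi|^\alpha<\infty$ for some $\alpha>0$. For some constant $\bar\varepsilon>0$,*

$$\bar\varepsilon\ge\varepsilon_0\ge\varepsilon_1\ge\dots\ge0.$$

Normal and Cauchy errors qualify. So do averages of $m_k$ independent copies of a centered, continuously distributed error with finite variance, if $m_k$ is nondecreasing. In that case $\varepsilon_k=m_k^{-1/2}$, and $\mathcal P$ consists of the laws of the normalized sums and their normal limit.

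The behavior of the algorithm depends on the sign of

$$\Lambda=\frac{N^2\log\delta_e-(2N+1)\log(1/\delta_c)}{(N+1)(2N+1)}. \tag{2}$$

For the usual factors, $\Lambda>0$ if $N\ge3$ and $\Lambda<0$ if $N\le2$. In any dimension a large enough $\delta_e$ makes $\Lambda$ positive.

Our main result, Theorem 2 in § 2.2, says that for $\Lambda>0$ the conclusion of Theorem 1 holds with no condition on $\varepsilon_k/\sigma_k$. In § 2.3 we drop the hypothesis $\sigma_k\to0$ as well, for purely random noise with exponential tails and $\varepsilon_k\log k\to0$, and obtain convergence on a class that includes the smooth strongly convex problems. In § 2.4 we show that the conditions on $\Lambda$ and on $\varepsilon_k\log k$, and the re-evaluation, are all needed.

Several ingredients come from earlier work. Barton and Ivey, [3], computed the probabilities of the Nelder-Mead steps under pure noise and recommended re-evaluating the best vertex. The drift of the logarithm of the step governs direct search with random directions, both its convergence, [12], and its failure, [13]. The lattice count in Lemma 3 is Torczon's, [18], and the last step of that lemma is Khas'minskii's, [14]. The rate $o(1/\log k)$ is familiar as a condition on the gains in stochastic approximation, [4].

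## 2. Convergence Results

### 2.1. Accurate and Blind Iterations

Each $S^k$ is a translate of a nonzero multiple of $S^0$. Hence there is $\gamma\in(0,1]$, depending only on the shape of $S^0$, such that

$$\max_j|g^Tv_j|\ge\gamma\sigma_k\|g\|\quad\text{for all }g\text{ and }k. \tag{3}$$

Let $\rho$ be the ratio of the longest edge of $S^0$ to the shortest. An iteration that keeps its base is a contraction. Any other iteration moves the base along an edge of $S^{k+1}$. So

$$\|x_{k+1}-x_k\|\le\delta_e\sigma_k,\qquad \sigma_{k+1}\le\max\{\delta_c\sigma_k,\ \rho\|x_{k+1}-x_k\|\}. \tag{4}$$

In particular, $\sigma_k\to0$ whenever $x_k$ converges.

Let $\omega_k$ be the maximum of $|\phi|$ over the points $x_k,r_j,e_j,c_j$. Let $W_k$ and $\Gamma_k$ be the largest and smallest distances between two of the $2N+1$ variables of iteration $k$. Any two errors in that iteration differ by at most

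$$d_k=\varepsilon_kW_k+2\omega_k,$$

and therefore $f_s(x_{k+1})\le f_s(x_k)+d_k$.

We say that $S^k$ is **aligned** if $\max_j\nabla f_s(x_k)^Tv_j\ge\gamma\sigma_k\|\nabla f_s(x_k)\|$. The first lemma shows that, away from critical points, accurate values make a small simplex grow.

**Lemma 1** *Let $K$ be compact, with $\|\nabla f_s\|\ge b>0$ on $K$. There are $a,\sigma_*\in(0,1]$ with the following property. If $x_k\in K$, $\sigma_k\le\sigma_*$, and $d_k\le a\sigma_k$, then $S^{k+1}$ is aligned. If $S^k$ is also aligned, then iteration $k$ is an expansion and $f_s(x_{k+1})<f_s(x_k)$.*

*Proof.* Put

$$a=\min\{1,\ \gamma b\min(\delta_c,\delta_e-1)/(9\delta_e)\}.$$

Choose $\sigma_*$ so that $\|\nabla f_s(y)-\nabla f_s(x)\|\le a$ for $x\in K$ and $\|y-x\|\le\delta_e\sigma_*$. Let $g$ and $g'$ be the gradients at $x_k$ and $x_{k+1}$. Then $\|g'-g\|\le a$ and $\|g'\|\ge b/2$. Any two points $y,y'$ sampled in the iteration satisfy

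$$|F(y)-F(y')-g^T(y-y')|\le2\delta_ea\sigma_k+d_k\le3\delta_ea\sigma_k. \tag{5}$$

The vertex $x_{k+1}$ has the least observed value in $S^{k+1}$. By (5), every direction $v'$ of $S^{k+1}$ satisfies

$$g'^Tv'\ge-4\delta_ea\sigma_k>-\gamma\sigma_{k+1}\|g'\|.$$

So the maximum in (3), for $S^{k+1}$ and $g'$, is attained by a positive inner product. This is alignment.

Now let $S^k$ be aligned, and let $j$ maximize $g^Tv_j$, so that $g^Tv_j\ge\gamma b\sigma_k$. By (5), for every $i$,

$$F(r_j)-F(x_k)\le-g^Tv_j+3\delta_ea\sigma_k<-d_k,$$

$$F(e_j)-F(r_i)\le-(\delta_e-1)g^Tv_j+3\delta_ea\sigma_k<0.$$

The iteration is thus an expansion, and $F(x_{k+1})<F(x_k)-d_k$. Hence $f_s$ decreases. □

We need three facts about the random variables.

First, given $\mathcal F_k$, their ordering is uniformly distributed and independent of $(W_k,\Gamma_k)$. This holds because they are independent, identically distributed, and without atoms.

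Second, let $q(t)=\inf_{\mathcal P}\Pr(W\le t)$ for $t>0$. By tightness, every law in $\mathcal P$ gives some interval of length $t$ a mass that is bounded below in terms of $t$. So $q(t)>0$. Markov's inequality gives $1-q(t)=O(t^{-\alpha})$. Hence

$$\prod_{j\ge0}q(c\,\delta_e^{\,j})>0\quad\text{for every }c>0. \tag{6}$$

Third,

$$\lim_{t\to0}\ \sup_{\mathcal P}\Pr(\Gamma\le t)=0. \tag{7}$$

Otherwise compactness and the portmanteau theorem would give a law in $\mathcal P$ for which two independent samples coincide with positive probability.

We now consider iterations in which the noise decides every comparison. For a compact set $K$, let $G$ bound $\|\nabla f_s\|$ within distance $\delta_e$ of $K$. Suppose that

$$x_k\in K,\qquad\omega_k\le\sigma_k\le1,\qquad\varepsilon_k\Gamma_k>(2\delta_eG+2)\sigma_k. \tag{8}$$

The values of $f_s+\phi$ at the sampled points differ by at most $(2\delta_eG+2)\sigma_k$. So the observed values are ordered exactly as the random variables are.

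Let $\chi_k$ be the value that $\log(\sigma_{k+1}/\sigma_k)$ would take if the comparisons were made between the random variables alone. A contraction requires $\xi_0<\min_{j\ge1}\xi_j$, which has probability $1/(N+1)$. An expansion requires $\min_j\xi'_j<\min_{j\ge1}\xi_j<\xi_0$, which has probability $\frac N{2N+1}\cdot\frac N{N+1}$. Therefore

$$E[\chi_k\mid\mathcal F_k]=\Lambda.$$

When $\Lambda>0$, we use (7) to fix $\theta>0$ with

$$\sup_{\mathcal P}\Pr(\Gamma\le\theta)\le\min\left\{\frac12,\ \frac{\Lambda}{2\log(\delta_e/\delta_c)}\right\},$$

and we set $z=\min\{\theta/(2\delta_eG+2),\,1/\bar\varepsilon\}$.

**Definition 2** *Iteration $k$ is **blind** (for $K$) if $x_k\in K$ and $\omega_k\le\sigma_k<z\varepsilon_k$.*

A blind iteration with $\Gamma_k>\theta$ satisfies (8). The next lemma shows that a run of blind iterations ends, and that the base does not travel far in the meantime.

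**Lemma 2** *Let $\Lambda>0$. Let $n\le T$ be stopping times, with $n$ finite, and let $s>0$ be $\mathcal F_n$-measurable. If every iteration $n\le k<T$ is blind and has $\sigma_k<s$, then*

$$E[T-n\mid\mathcal F_n]\le\frac2\Lambda\log_+\frac{\delta_es}{\sigma_n},\qquad E\Big[\sum_{n\le k<T}\sigma_k\ \Big|\ \mathcal F_n\Big]\le\frac{2\delta_es}\Lambda .$$

*Proof.* In a blind iteration, $\log(\sigma_{k+1}/\sigma_k)$ equals $\chi_k$ if $\Gamma_k>\theta$. Otherwise the two differ by at most $\log(\delta_e/\delta_c)$. By the choice of $\theta$ and the inequality $u-1\ge\log u$,

$$E[\log\sigma_{k+1}-\log\sigma_k\mid\mathcal F_k]\ge\Lambda/2,\qquad E[\sigma_{k+1}-\sigma_k\mid\mathcal F_k]\ge\Lambda\sigma_k/2 .$$

Sum over $n\le k<\min(T,n+l)$. If $T>n$, the final diameter is at most $\delta_es$. Letting $l\to\infty$ gives both bounds. □

### 2.2. Limit Points

Near a noncritical point, then, a small simplex tends to grow both when it is far below the noise level and when it is far above it. Only a bounded number of scales lie between the two regimes, and they are crossed with a probability that is bounded below.

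**Theorem 2** *Let $f_s$ be continuously differentiable and let Assumption 1 hold. Assume that $\Lambda>0$ or that $\varepsilon_k\equiv0$. Then, almost surely, if*

$$\sigma_k\to0\quad\text{and}\quad\omega_k/\sigma_k\to0, \tag{9}$$

*all limit points of the vertices generated by `rmds` are critical for $f_s$.*

*Proof.* Let $K$ be a closed ball, with center $y$ and radius $2r$, that contains no critical point. Take $a$, $\sigma_*$, and $z$ for this $K$, with $z=1$ if $\varepsilon_k\equiv0$. Put

$$t_j=\tfrac12az\,\delta_c\,\delta_e^{\,j-1},\qquad p_0=\prod_{j\ge0}q(t_j). \tag{10}$$

Then $p_0>0$ by (6). Fix $s\in(0,\sigma_*]$ so small that

$$\delta_es\Big(1+\frac{\delta_e}{\delta_e-1}\Big)\le\frac r2, \tag{11}$$

and, if $\Lambda>0$, so that $2\delta_e^2s/\Lambda\le r/4$. Let $\Omega_m$ be the event that $\sigma_k<s$ and $\omega_k\le a\sigma_k/4$ for all $k\ge m$. We claim that, for $n\ge m$,

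$$\Pr(\Omega_m\mid\mathcal F_n)\le1-p_0/2\quad\text{whenever }\|x_n-y\|\le r. \tag{12}$$

Let $T$ be the first $k\ge n$ at which one of the conditions

$$x_k\in K,\qquad\sigma_k<s,\qquad\omega_k\le a\sigma_k/4,\qquad\sigma_k<z\varepsilon_k$$

fails. If $\varepsilon_k\equiv0$, then $T=n$. Otherwise Lemma 2 and (4) show that $T$ is finite almost surely and that $E[\|x_T-x_n\|\mid\mathcal F_n]\le r/4$. In both cases $\|x_T-y\|\le3r/2$ with conditional probability at least $1/2$. Hence the event

$$Q=\{\|x_T-y\|\le3r/2,\ \text{ and }W_{T+j}\le t_j\text{ for all }j\ge0\}$$

has conditional probability at least $p_0/2$. It remains to show that $Q$ and $\Omega_m$ are disjoint.

Suppose that both occur. The condition that fails at $T$ must then be the last one, so $\sigma_T\ge z\varepsilon_T$. We show by induction on $j\ge0$ that

$$x_{T+j}\in K,\qquad\sigma_{T+j}\ge\delta_c\delta_e^{\,j-1}\sigma_T. \tag{13}$$

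This is clear for $j=0$. Whenever (13) holds, monotonicity of the noise levels gives

$$d_{T+j}\le\varepsilon_Tt_j+a\sigma_{T+j}/2\le a\sigma_{T+j},$$

so Lemma 1 applies to iteration $T+j$. If (13) holds up to $j$, it follows that iterations $T+1,\dots,T+j$ are expansions. This gives the bound on $\sigma_{T+j+1}$. Their diameters form a geometric progression below $s$, so (4) and (11) give $\|x_{T+j+1}-x_T\|\le r/2$, and $x_{T+j+1}\in K$. This completes the induction. But (13) for all $j$ contradicts $\sigma_k<s$, and (12) is proved.

By Lévy's zero-one law, $\Pr(\Omega_m\mid\mathcal F_n)\to1$ almost surely on $\Omega_m$. So (12) implies that, almost surely on $\Omega_m$, we have $\|x_n-y\|>r$ for all large $n$. The event (9) is contained in $\bigcup_m\Omega_m$. Letting $y$ and $r$ take all admissible rational values excludes every noncritical limit point of $\{x_k\}$. Since $\sigma_k\to0$, the other vertices have the same limit points. □

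The perturbation in (9) is only the deterministic one, and for $\phi=0$ the second condition is empty. For $\delta_e\le2$ we have $\omega_k\le\|\phi\|_{B^k}$. The case $\varepsilon_k\equiv0$ therefore gives Theorem 1 for those factors in every dimension, without the Lipschitz and level set assumptions.

### 2.3. Decreasing Noise

Theorem 2 says that the simplices cannot collapse at a noncritical point. It does not say that they collapse at all. To obtain convergence we assume in this subsection that

$$\phi=0,\qquad\Lambda>0,\qquad\delta_e\text{ and }1/\delta_c\text{ are powers of }2, \tag{14}$$

and that

$$\sup_{\mathcal P}Ee^{\alpha|\xi|}<\infty\quad\text{for some }\alpha>0. \tag{15}$$

The usual factors meet the requirements of (14) when $N\ge3$.

Because of the re-evaluation, $f_s(x_k)$ can increase repeatedly. The next lemma shows that, during a whole stay in a compact set without critical points, the accumulated increase is only of the order of the noise level.

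**Lemma 3** *Assume (14) and (15). Let $K$ be a compact set without critical points, and let $D\ge\rho\operatorname{diam}K$. There is $\lambda>0$ such that the following holds for every $n$, on the event that $x_n\in K$ and $\sigma_n\le D$. The time $\tau=\min\{k\ge n: x_k\notin K\}$ is finite almost surely, and*

$$\Pr\big(f_s(x_\tau)-f_s(x_n)\ge t\mid\mathcal F_n\big)\le2e^{-\lambda t/\varepsilon_n}\quad\text{for all }t>0, \tag{16}$$

*where the right side is $0$ if $\varepsilon_n=0$. The constant $\lambda$ depends only on $N$, $\delta_e$, $\delta_c$, $\mathcal P$, $\bar\varepsilon$, the shape of $S^0$, and the numbers $b$, $\sigma_*$, $G$, and $D$.*

*Proof.* By (4), $\sigma_k\le D$ for $n\le k<\tau$. We consider only these iterations. Call iteration $k$ *safe* if $\sigma_k\le\sigma_*$ and $S^k$ is aligned. Call it *good* if $\varepsilon_kW_k\le a\sigma_k$ and, in addition, either it is safe or $\xi_0$ is the least of its variables.

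A good iteration either strictly reduces $f_s$ or is a contraction that keeps the base. For a safe iteration this is Lemma 1. For the others it holds because the base has the least error.

*Stretches.* A *stretch* begins at a stopping time $T<\tau$ with $\sigma_T\ge z\varepsilon_T$. It ends with the first iteration that is not good, or on reaching $\tau$. Let $T'$ be its first index with $\sigma_{T'}>\sigma_*$, or $T'=\infty$ if there is none. Iteration $T$ and the iterations from $T'$ on are *exceptional*. The others are *regular*.

By Lemma 1, a regular iteration $T+j$ is safe and has $\sigma_{T+j}\ge\delta_c\delta_e^{\,j-1}\sigma_T$. It is therefore good if $W_{T+j}\le t_j$, with $t_j$ as in (10). The same bound limits the number of regular iterations in terms of $\sigma_T$.

Next we count the iterations from $T'$ on. Among consecutive good iterations with $\sigma_k\le\sigma_*$, all but the first are expansions. So $\sigma_k\ge\delta_c^2\sigma_*$ from $T'$ on. Let $h$ be the number of the form $2^i\sigma_0$, $i\in\mathbb Z$, in $(\delta_c^2\sigma_*/2,\delta_c^2\sigma_*]$. These diameters are integer multiples of $h$ and are at most $D$. The corresponding bases lie in $K$ and in one translate of the lattice generated by the edges of $(h/\sigma_0)S^0$. No pair $(x_k,\sigma_k)$ can repeat, since good iterations reduce $(f_s(x_k),\sigma_k)$ lexicographically. Hence a stretch has at most $J$ exceptional iterations, where $J$ depends only on the quantities listed in the lemma.

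An exceptional iteration is good with conditional probability at least

$$p_*=\frac{q(\min\{az,\ a\delta_c^2\sigma_*/\bar\varepsilon\})}{2N+1}.$$

Let $\pi_k$ be the conditional probability, given $\mathcal F_k$, that iteration $k$ is good. The product of the $\pi_k$ over any stretch is at least $p_1=p_0p_*^J$. The partial products of $\mathbf 1_{\{k\text{ good}\}}/\pi_k$ form a martingale with mean one, and the length of the stretch is bounded given $\mathcal F_T$. It follows that, with conditional probability at least $p_1$, every iteration of the stretch is good, so that the stretch reaches $\tau$.

*Rounds.* From any time $l$ with $n\le l<\tau$, divide the remaining iterations into rounds. A round is a maximal run of blind iterations, possibly empty, followed by a stretch unless $\tau$ has been reached. Each round is finite almost surely, by Lemma 2, and it is the last with conditional probability at least $p_1$. So the expected number of rounds is at most $1/p_1$, and $\tau<\infty$ almost surely.

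*Increases.* If $\varepsilon_n=0$, then $f_s(x_k)$ never increases after time $n$, and (16) holds. Otherwise put

$$Z_k=\big(f_s(x_{k+1})-f_s(x_k)\big)_+/\varepsilon_n\le W_k$$

for $n\le k<\tau$, and $Z_k=0$ for $k\ge\tau$. By (15) there are $\lambda_0>0$ and $M$ with $E[e^{2\lambda_0W_k}\mid\mathcal F_k]\le M$. Let $U_k=e^{\lambda_0Z_k}-1$.

In a blind iteration, $Z_k\le\delta_eG\sigma_k/\varepsilon_n\le\delta_eGz$. So $U_k$ is at most a constant times $\sigma_k/\varepsilon_n$. Lemma 2, with $s=z\varepsilon_n$, bounds the expected sum of the $U_k$ over a blind run by a constant.

In a stretch, $U_k=0$ whenever the iteration is good. Thus $E[U_k\mid\mathcal F_k]$ is at most $Me^{-\lambda_0t_j}$ for the regular iteration $T+j$, and at most $M$ for an exceptional one. The expected sum over a stretch is at most $M(J+\sum_je^{-\lambda_0t_j})$.

Summing over rounds gives a constant $C\ge1$ with

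$$E\Big[\sum_{k\ge l}U_k\ \Big|\ \mathcal F_l\Big]\le C\quad\text{for all }l\ge n.$$

Set $\lambda=\lambda_0/(2C)$ and $u_k=e^{\lambda Z_k}-1$. By convexity, $u_k\le U_k/(2C)$, so $E[\sum_{k\ge l}u_k\mid\mathcal F_l]\le1/2$. Each $u_k$ is $\mathcal F_{k+1}$-measurable. Expanding $\prod_k(1+u_k)$ and summing out the largest index first, we obtain

$$E\big[e^{\lambda\sum_kZ_k}\mid\mathcal F_n\big]=\sum_{i\ge0}E\Big[\sum_{k_1<\dots<k_i}u_{k_1}\cdots u_{k_i}\ \Big|\ \mathcal F_n\Big]\le\sum_{i\ge0}2^{-i}=2 .$$

Markov's inequality gives (16). □

The next theorem makes no assumption on the diameters.

**Theorem 3** *Let Assumption 1, (14), and (15) hold, and let the sublevel sets of $f_s$ be bounded. Assume that, almost surely,*

$$\varepsilon_k\log k\to0. \tag{17}$$

*Then the following statements hold almost surely.*

1. *If $\{x_k\}$ is bounded, then $\liminf_k\|\nabla f_s(x_k)\|=0$, and every limit point of $\{f_s(x_k)\}$ is a critical value of $f_s$.*
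2. *If $\nabla f_s$ is Lipschitz continuous and $x^T\nabla f_s(x)\ge\mu\|x\|^2$ for some $\mu>0$ and all large $\|x\|$, then $\{x_k\}$ is bounded.*
3. *If the hypotheses of part 2 hold and $f_s$ has only one critical point $x^*$, then $x_k\to x^*$ and $\sigma_k\to0$.*

*Proof.* By (15) and the Borel-Cantelli lemma, $W_k=O(\log k)$ almost surely. So $d_k\to0$.

Let $[\beta_1,\beta_2]$, with $\beta_1<\beta_2$, contain no critical value. Put $K=f_s^{-1}([\beta_1,\beta_2])$ and $D=\rho\operatorname{diam}\{f_s\le\beta_2\}$. Let $A_n$ be the event that

$$f_s(x_{n-1})<\beta_1\le f_s(x_n)\le(\beta_1+\beta_2)/2$$

and that the first later iterate outside $K$ has $f_s>\beta_2$. On this event the base has just moved within $\{f_s\le\beta_2\}$, so $\sigma_n\le D$. By (16),

$$\Pr\big(A_n\cap\{\varepsilon_n\log n\le\lambda(\beta_2-\beta_1)/4\}\big)\le2n^{-2}. \tag{18}$$

With (17), this shows that only finitely many $A_n$ occur. Since $d_k\to0$, each sufficiently late upcrossing of $[\beta_1,\beta_2]$ produces one of these events. So the interval is crossed upward only finitely often.

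Lemma 3, applied with all large integers $D$, also shows that the iterates almost surely do not remain forever in a given compact set without critical points. We apply both conclusions to all intervals as above with rational endpoints. We also apply the second to the sets $\{\|x\|\le i,\ \|\nabla f_s(x)\|\ge1/i\}$, $i\ge1$, which gives the first assertion of part 1.

For the second assertion, let $I=[\liminf f_s(x_k),\limsup f_s(x_k)]$, and suppose that $I$ contains a noncritical value. The critical values form a closed set, because the sublevel sets are compact. If $I$ is a point, the iterates therefore remain forever in one of our sets $K$. Otherwise the interior of $I$ contains one of our intervals, which is then crossed upward infinitely often. Both cases have been excluded, and part 1 is proved.

Under the hypotheses of part 2, for large $\|x\|$, the value $f_s(x)$ lies between two positive multiples of $\|x\|^2$, and $\|\nabla f_s(x)\|\ge\mu\|x\|$. Put $f^{(i)}(y)=4^{-i}f_s(2^iy)$. For $i\ge i_0\ge0$, with $i_0$ large, the sets $\{f^{(i)}\le4\}$ lie in one ball. The gradients $\nabla f^{(i)}$ have a common Lipschitz constant, are uniformly bounded on bounded sets, and are uniformly bounded away from zero on $\{1\le f^{(i)}\le4\}$.

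The points $2^{-i}x_k$ are the iterates of `rmds` for $f^{(i)}$ with noise levels $4^{-i}\varepsilon_k\le\varepsilon_k$. So Lemma 3 holds with one $\lambda$ for all these problems. The event $A_n$ for the interval $[4^i,4^{i+1}]$ therefore has conditional probability at most $2e^{-\lambda/\varepsilon_n}$. Given $\mathcal F_n$, it is possible for at most one $i$. As in (18), only finitely many of these events occur, counting all $n$ and all $i\ge i_0$ together. An unbounded sequence $f_s(x_k)$ would produce infinitely many. This proves part 2.

In part 3 the only critical value is the minimum of $f_s$, and it is attained only at $x^*$. Parts 1 and 2 give $x_k\to x^*$, and (4) gives $\sigma_k\to0$. □

### 2.4. Failure of Convergence

The re-evaluation cannot be omitted in any dimension. Let $\phi=0$, let the errors be normal, and let the levels be positive, deterministic, and subject to (17). Then the errors of all evaluations are bounded almost surely. The first error at $x_0$ is independent of the others and can be arbitrarily negative. With positive probability, therefore, a value stored at $x_0$ is lower than every value observed later within distance $\sigma_0$. A method that keeps this value contracts to $x_0$, critical or not.

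Next we show that Theorems 2 and 3 fail when $\Lambda<0$. This includes the usual factors in dimensions one and two.

**Theorem 4** *Let $\Lambda<0$ and $\phi=0$, and let every $P_k$ be the standard normal law. Let the levels be deterministic and positive, with $k^{-1}\log\varepsilon_k\to0$. Fix a noncritical base $x_0$, and scale $S^0$ about it. As $\sigma_0\to0$, the probability that the simplices converge to a noncritical point tends to one.*

*Proof.* Let $K$ be a closed ball about $x_0$ without critical points. Use the same random variables for every $\sigma_0$. The $\chi_k$ are independent and identically distributed with mean $\Lambda$. Also $\Pr(\Gamma_k\le k^{-2})=O(k^{-2})$. By the strong law and the Borel-Cantelli lemma, there are almost surely $C<\infty$ and $c>0$, independent of $\sigma_0$, such that

$$\exp\Big(\sum_{i<k}\chi_i\Big)\le Ce^{\Lambda k/2},\qquad\varepsilon_k\Gamma_k\ge ce^{\Lambda k/2}\qquad\text{for all }k.$$

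Take $\sigma_0$ so small that $C\sigma_0\le1$, that $(2\delta_eG+2)C\sigma_0<c$, and that $\delta_eC\sigma_0\sum_ke^{\Lambda k/2}$ is less than the radius of $K$. By induction, (8) holds and $\sigma_k\le C\sigma_0e^{\Lambda k/2}$ for every $k$. The simplices then converge to a point of $K$. The random threshold for $\sigma_0$ is positive almost surely, which proves the theorem. □

The same proof applies in every dimension if the expansion step is left out, since $\chi_k$ then has negative mean. Our last result shows that (17) is necessary for every admissible error law, bounded ones included.

**Theorem 5** *Let Assumption 1 hold, with $\Lambda>0$ and $\phi=0$. If the levels are deterministic and $\limsup_k\varepsilon_k\log k>0$, then almost surely $\{x_k\}$ does not converge.*

*Proof.* Fix a closed ball $K_0$, with its constants $G$ and $z$. Let $K$ be the intersection of $K_0$ with a closed ball of radius $r$. Let $\Omega$ be the event that $x_k\in K$ and $\sigma_k\le1$ for all $k\ge m$. We show that $\Pr(\Omega)=0$ if $r$ is small enough, independently of $m$ and of the center of the ball. By (4), countably many such events cover the event of convergence.

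Choose $\eta>0$ so that $\varepsilon_n\ge\eta/\log n$ for infinitely many $n$. For a large such $n$, put $\varepsilon=\eta/\log n$ and $s=z\varepsilon$. An iteration $k<n$ with $x_k\in K$ and $\sigma_k<s$ is then blind for $K_0$.

Call an iteration *steered* if $\Gamma_k>\theta$ and its variables have one prescribed ordering, chosen as follows.

- If $\sigma_k\ge s$, then $\xi_0$ is least. The iteration either reduces $f_s$ by at least $\theta\varepsilon$ or contracts with the same base.
- If $\sigma_k<s/\delta_e$, the ordering produces an expansion.
- If $s/\delta_e\le\sigma_k<s$, the ordering produces a reflection. If the previous iteration was also of this kind, the new base is $x_k+(x_k-x_{k-1})$. This point is one of the $r_j$, because $x_{k-1}$ is a vertex of $S^k$.

Each iteration is steered with conditional probability at least $p=1/(2(2N+1)!)$.

Consider consecutive steered iterations before time $n$ that start with $s\le\sigma_k\le1$ and keep the base in $K$. Those of the first kind come first. At most $2Gr/(\theta\varepsilon)$ of them reduce $f_s$, and each of these multiplies the diameter by at most $\delta_e$. The rest contract. So the diameter enters $[\delta_cs,s)$ after $O(1+r/\varepsilon+\log(1/\varepsilon))$ iterations. A bounded number of expansions brings it into $[s/\delta_e,s)$. The base then moves along a line in steps of length at least $s/(\rho\delta_e)$, and it leaves $K$ after $O(1+r/\varepsilon)$ more iterations.

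Hence $\ell$ steered iterations from such a start are incompatible with $\Omega$, where

$$\ell=\lceil C(1+r/\varepsilon+\log(1/\varepsilon))\rceil$$

and $C$ is independent of $r$ and $n$. Fix $r$ so small that $p^\ell\ge n^{-1/2}$ for all large $n$. Note that $\ell=O(\log n)$.

Starting at time $m$, form rounds in which we wait until $\sigma_k\ge s$ and then take $\ell$ iterations. Stop at time $n$, or earlier if $x_k\notin K$ or $\sigma_k>1$. By Lemma 2, the first wait has expected length bounded independently of $n$, since $\sigma_m\ge\delta_c^m\sigma_0$. Each later wait starts with $\sigma_k\ge\delta_c^\ell s$ and has expected length $O(\ell)$. So the first $\lceil n^{2/3}\rceil$ rounds have expected total length $O(n^{2/3}\log n)$.

On $\Omega$, either these rounds are not complete by time $n$, or they are all complete and none ends with $\ell$ steered iterations. Therefore

$$\Pr(\Omega)\le O(n^{-1/3}\log n)+(1-n^{-1/2})^{n^{2/3}}.$$

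The right side tends to zero along our sequence of $n$. □

Theorems 3 and 5 together give an exact criterion. Let $N\ge3$, use the usual factors, and let $f_s$ be strongly convex with Lipschitz gradient. Suppose that $\phi=0$, that Assumption 1 and (15) hold, and that the levels are fixed in advance. Then `rmds` converges to the minimizer with probability one if $\varepsilon_k\log k\to0$, and with probability zero otherwise. For averages of a nondecreasing number $m_k$ of samples with independent standard normal errors, the criterion is

$$m_k/(\log k)^2\to\infty,$$

which does not involve the size of the simplex.

We have not treated the borderline case $\Lambda=0$, errors whose law varies among the points of one iteration, or rates of convergence.
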